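# Enumeration is Nearly Optimal for Convex Lower-bounds on Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower-bounds for matching problems with pairwise costs usually come from a linear or semidefinite relaxation, sometimes followed by a bottleneck matching step. We determine how large such a relaxation must be before its bound is tight. First, every linear or semidefinite formulation of the quadratic assignment problem on $n$ points has size at least $n!/(\log n)^{O(n)}$. Listing all permutations is therefore optimal up to a lower-order term in the exponent. Size $(n!)^{1-o(1)}$ remains necessary if bottleneck assignment rounding is allowed and the bound need only be within a factor $n^{o(1)}$ of the optimum on least-squares energies. Second, for every fixed interaction graph of treewidth $\tau$ with $m$ candidate locations per point, the smallest exact formulation has size $m^{\tau+1}$ up to logarithmic factors, with or without the one-to-one constraint.

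## 1. Introduction

A matching between the parts of a model and locations in an image is often scored by a sum of costs on pairs of parts. When no two parts may share a location, minimizing this score is the quadratic assignment problem. A lower-bound on the minimum shows how far a proposed matching is from the best one.

Yarkony, Fowlkes and Ihler [25] compute such a bound in two stages. Dynamic programming on a covering tree attains the linear programming bound of [23], and a bottleneck matching on the min-marginals then restores part of the one-to-one constraint. They observe that the second stage can follow any method which bounds min-marginals. Larger clusters [24] and semidefinite programs [15] provide stronger first stages. At the far end lies the linear program with one variable for each of the $n!$ matchings. This raises the question of whether any substantially smaller program, with or without the second stage, is tight.

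Questions of this kind belong to the theory of extended formulations [12, 13]. For quadratic assignment, the best bound we know to have been stated is $2^{\Omega(n)}$ for linear programs (see [4]). Degree lower-bounds were lifted to size lower-bounds in [18, 19], and recent work gives exponential bounds for semidefinite programs [21, 17, 26]. Reaching $(n!)^{1-o(1)}$ by this route meets two obstacles. The lifting must lose no constant factor in the exponent. Moreover, nonnegative quadratics in $n$ binary variables are sums of squares of polynomials of degree about $n/2$ [11], so lifting them cannot give more than $(n!)^{1/2+o(1)}$.

For sparse models the corresponding question concerns the junction tree. Its size $m^{\tau+1}$ is known to be optimal for monotone arithmetic circuits [16]. For extended formulations, bounds of the form $2^{\Omega(\tau)}$ were shown for minor-closed classes [1] and for specially constructed problems [10].

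In this paper we find the exact exponent in both settings. The proof has two components. The first is a lifting theorem in the line of [19, 21, 17], in which each unit of degree costs a factor of nearly $m$. It uses rescaling as in [8] and an induction on Schatten norms in the spirit of [6]. The second is a nonnegative pairwise energy whose sum-of-squares degree is nearly $n$. It draws on evaluation at fractional points [14], on dual certificates for lattice distance [2], and on the fact that a quantum algorithm which skips many summands can combine only a few frequencies of their sum [20].

Section 2 defines the bounds under study. Sections 3 and 4 develop the two components. Section 5 applies them to quadratic assignment and Section 6 to sparse graphs. Two proofs are given in the supplement.

## 2. Semidefinite and Bottleneck Bounds

Let $\mathcal A\subseteq[m]^n$ be a nonempty set of allowed labelings, and let

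$$E(x,\theta)=\sum_i\theta_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j),\qquad E_{\mathcal A}(\theta)=\min_{x\in\mathcal A}E(x,\theta).$$

As in [25], the pairwise tables are arbitrary. Quadratic assignment is the case where $m=n$ and $\mathcal A$ is the set of permutations. A *least-squares energy* has the form $\|\sum_i c_{i,x_i}-c_0\|^2$, where $c_0$ and the $c_{i,a}$ are integer vectors.

A *relaxation of size $R\ge1$* for $\mathcal A$ consists of:

- the intersection $\mathcal S$ of an affine space with the cone of $R\times R$ positive semidefinite (psd) matrices;
- a point $Z_x\in\mathcal S$ for each $x\in\mathcal A$;
- for each $\theta$, an affine function $c_\theta$ with $c_\theta(Z_x)=E(x,\theta)$ for all $x\in\mathcal A$.

Only $c_\theta$ depends on $\theta$, and it may do so arbitrarily. The value $H(\theta)=\inf_{\mathcal S}c_\theta$ is at most $E_{\mathcal A}(\theta)$. The relaxation is *exact* if equality always holds. Linear programs with $R$ nonnegative variables are the diagonal case. Every extended formulation of the quadratic assignment polytope is an exact relaxation, and the simplex on $\mathcal A$ is an exact relaxation of size $|\mathcal A|$.

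Now take relaxations with values $H_1,\dots,H_T$ for subsets $\mathcal A_1,\dots,\mathcal A_T$ which cover $\mathcal A$. Their *bottleneck bound* is

$$E_B(\theta)=\min_{x\in\mathcal A}\ \max_{j:\,x\in\mathcal A_j}H_j(\theta)\le E_{\mathcal A}(\theta).$$

The case $T=1$ is a single relaxation. Bottleneck assignment rounding uses the $nm$ subsets $\{x:x_i=a\}$. A covering tree min-marginal is at most the value of the local polytope program with $x_i=a$ fixed. Hence the bound of [25] is dominated by a bottleneck bound of polynomial size.

We use the following standard factorization [12, 13].

**Lemma 2.1** *For a relaxation of size $R$ there are psd matrices $A_x$ of a common order at most $R+1$ with the following property. Whenever $H(\theta)\ge c$, some psd $B$ satisfies $E(x,\theta)-c=\operatorname{tr}(A_xB)$ for all $x\in\mathcal A$.*

**Proof** Restrict all matrices to the range of an element of $\mathcal S$ of maximum rank. The program is then strictly feasible, so its dual optimum is attained. This gives $c_\theta(Z)-c=\operatorname{tr}(ZB')+\mu$ on $\mathcal S$ with $B'\succeq0$ and $\mu\ge0$. Take $A_x=Z_x\oplus1$ and $B=B'\oplus\mu$. ∎

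For a vector-valued function $v$ of independent random variables, write $\|v\|_2^2=\mathbb E\|v\|^2$. It has *degree at most $t$* if it is a sum of functions which each depend on at most $t$ variables. Equivalently, its orthogonal (Efron–Stein) decomposition $v=\sum_Jv^{=J}$ has no component with $|J|>t$. We write $v^{\rm top}$ for the component indexed by all the variables. Logarithms are to base 2.

## 3. From Small Size to Low Degree

We show that a factorization of order about $m^t$ yields a sum of squares of degree about $t$. The first step treats one part with $m$ possible locations.

**Lemma 3.1** *Let $B$ be a psd matrix function of independent variables $Y_1,\dots,Y_m$, each with law $\nu$ on a finite set. Put*

$$\bar B=\mathbb EB,\qquad B_a(\sigma)=\mathbb E[B\mid Y_a=\sigma],\qquad \Delta_a(\sigma)=B_a(\sigma)^{1/2}-\bar B^{1/2}.$$

*If $0<\gamma\le1$, $\Lambda>0$ and $\Lambda^{1+\gamma}\le\gamma m$, then*

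$$\frac1m\sum_a\operatorname{tr}\big(\bar B+\Lambda\,\mathbb E_{\sigma\sim\nu}\Delta_a(\sigma)^2\big)^{1+\gamma}\le2^\gamma\,\mathbb E\operatorname{tr}B^{1+\gamma}.$$

**Proof** See the supplement. The information that $B$ carries is shared among $m$ independent variables, so an average variable has little effect on its square root.

### 3.1. Lifting with the sharp exponent

Let $(\Sigma_i,\nu_i)$, $i\le n$, be probability spaces with full support and at most $Q$ points each. Let $Y=(Y_{i,a})_{i\le n,\,a\le m}$ have independent entries $Y_{i,a}\sim\nu_i$. Write $Y_x=(Y_{1,x_1},\dots,Y_{n,x_n})$ and set

$$\gamma=\frac1{\log(m(2Q+2))},\qquad\Lambda=\frac{\gamma m}2.$$

Since $m^\gamma\le2$, these values satisfy the hypothesis of Lemma 3.1.

**Theorem 3.2** *Suppose $S(x,y)=\operatorname{tr}(A_xB(y))$ for all $x\in\mathcal A$ and all values $y$ of $Y$, with psd factors of order $R$. Then there are vector-valued functions $v_{x,J}(z)$, for $x\in\mathcal A$ and $J\subseteq[n]$, each depending only on $z_J$, such that*

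$$\Big\|\sum_Jv_{x,J}(z)\Big\|^2=\mathbb E[S(x,Y)\mid Y_x=z],\tag{1}$$

$$\sum_{x\in\mathcal A}\sum_J\Lambda^{|J|}\|v_{x,J}\|_2^2\le2^{n+1}m^nR\,\max S.\tag{2}$$

**Proof** We may assume that $S\ne0$. We may also assume $R\le m^n$, since a diagonal factorization of order $|\mathcal A|$ always exists.

*Rescaling.* Remove the common kernel of the matrices $B(y)$, and let $B_*$ maximize the determinant over their convex hull. First-order optimality gives $\operatorname{tr}(B_*^{-1}B(y))\le R$, so $B(y)\preceq RB_*$. Apply a congruence to the $B(y)$, and the inverse congruence to the $A_x$, so that $(B_*+\mathbb EB)/2=I$. Then

$$B(y)\preceq2RI,\qquad\mathbb EB\preceq2I,\qquad\operatorname{tr}A_x\le\max S.$$

In particular $\mathbb E\operatorname{tr}B^{1+\gamma}\le(2R)^{1+\gamma}$.

*Eliminating the rows of $Y$.* For each $x\in[m]^n$ we define psd matrices $B^{(0)}=B,B^{(1)},\dots,B^{(n)}$. The matrix $B^{(i)}$ depends on $x_1,\dots,x_i$ and on the rows of $Y$ after row $i$.

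Fix those later rows and regard $B^{(i-1)}$ as a function of row $i$. In the notation of Lemma 3.1, let $V$ be the column of blocks indexed by $\{*\}\cup\Sigma_i$ with

$$V_*=\bar B^{1/2},\qquad V_\sigma=\sqrt{\Lambda\nu_i(\sigma)}\;\Delta_{x_i}(\sigma).$$

Set $B^{(i)}=VV^\top$. Let $u_i(\sigma)$ be the vector with entry $1$ at $*$, entry $(\Lambda\nu_i(\sigma))^{-1/2}$ at $\sigma$, and zeros elsewhere. Then

$$\mathbb E\big[B^{(i-1)}\mid Y_{i,x_i}=\sigma,\text{ later rows}\big]=(u_i(\sigma)\otimes I)^\top B^{(i)}(u_i(\sigma)\otimes I).$$

The right side is linear in $B^{(i)}$, so the identity survives conditional expectations over the later rows. With $G_x=B^{(n)}$ and $u(z)=u_n(z_n)\otimes\dots\otimes u_1(z_1)$, induction gives

$$\mathbb E[B\mid Y_x=z]=(u(z)\otimes I)^\top G_x\,(u(z)\otimes I).\tag{3}$$

*Bounding the trace.* The matrices $VV^\top$ and $V^\top V=\bar B+\Lambda\mathbb E_\sigma\Delta_{x_i}(\sigma)^2$ have the same nonzero eigenvalues. Applying Lemma 3.1 to each row gives

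$$m^{-n}\sum_x\operatorname{tr}G_x^{1+\gamma}\le2^{\gamma n}(2R)^{1+\gamma}.$$

The order of $G_x$ is at most $R(Q+1)^n\le(m(Q+1))^n$. Hölder's inequality therefore yields

$$m^{-n}\sum_x\operatorname{tr}G_x\le2R\,\big(m(2Q+2)\big)^{\gamma n/(1+\gamma)}\le2^{n+1}R.\tag{4}$$

*Reading off the functions.* The block rows of $G_x^{1/2}$ are indexed by words in $\prod_i(\{*\}\cup\Sigma_i)$. Let $G_{x,J,z}$ be the block row whose word equals $z$ on $J$ and $*$ elsewhere. Define

$$v_{x,J}(z)=\Big(\prod_{i\in J}\Lambda\nu_i(z_i)\Big)^{-1/2}A_x^{1/2}G_{x,J,z},$$

viewed as a vector under the Frobenius norm. Equation (3) gives (1). Also $\sum_J\Lambda^{|J|}\|v_{x,J}\|_2^2\le\operatorname{tr}A_x\cdot\operatorname{tr}G_x$, so (4) gives (2). ∎

### 3.2. Discussion

Two features of Theorem 3.2 matter below. First, $G_x$ is defined for every labeling, allowed or not. The one-to-one constraint will therefore cost only the factor $n^n/n!\le e^n$. Second, the alphabet size enters $\Lambda$ only through its logarithm. We can thus leave the binary setting, where degree about $n/2$ always suffices.

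## 4. An Energy of Nearly Full Degree

We split an integer vector $L$ into $s$ shares, $L=z_1+\dots+z_s$. The energy is the squared distance from a target to a lattice point determined by $L$. A function of degree $s-h$ will be able to combine only $s/h$ frequencies of $L$ at a time. We choose the lattice so that this is too few to certify that the target is far from it.

Fix integers $s\ge h\ge1$ and $T\ge1$, and a real number $g\ge1$. For a sufficiently large absolute constant $C_0$ put

$$K=\lfloor s/h\rfloor,\quad k=\lceil C_0(gK)^4\rceil,\quad d=2k,\quad r=k/10,\quad a=k^{-3}.$$

Implied constants in this section and in the proof of Theorem 4.3 are absolute and independent of $C_0$. For an integer vector $u$, let $|u|$ be its number of odd entries.

**Lemma 4.1** *There are $\Gamma\in\{0,1\}^{k\times k}$ and $t\in\{0,1\}^k$ such that every $u\in\mathbb Z^k$ satisfies $|u|+|\Gamma u-t|\ge r$, and also $|u|+|\Gamma^\top u|\ge r$ if $|u|>0$.*

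**Proof** Choose $\Gamma$ and $t$ uniformly and work modulo 2. By the entropy bound on binomial sums, fewer than $2^{0.6k}$ pairs $(u,u')$ have total weight below $k/10$. For each pair, $\Gamma u-t=u'$ has probability $2^{-k}$. So does $\Gamma^\top u=u'$ when $u\ne0$. A union bound finishes the proof. ∎

For $L=(L',L'')\in\mathbb R^k\times\mathbb R^k$ define

$$F(L)=\|L'\|^2+\|\Gamma L'+2L''-t\|^2,\qquad f(L)=F(L)-r/g.$$

By Lemma 4.1, $F\ge r$ and $f\ge0$ on $\mathbb Z^d$.

### 4.1. A test functional

Write $e(u)=\exp(2\pi iu)$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. For a function $\Phi$ on $\mathbb Z^d$, let $\hat\Phi(\xi)=\sum_L\Phi(L)e(-\xi\cdot L)$. Norms of functions on $\mathbb Z^d$ use counting measure.

Let $b=(b',b'')\in\{0,\pm1\}^d$ have independent symmetric entries, each nonzero with probability $1/(40g)$. Consider the random half-integral point

$$X=\big(b',\ (t+b''-\Gamma b')/2\big).$$

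Since $F(X)=\|b\|^2$, we have $\mathbb Ef(X)=-k/(20g)$. The characteristic function $\kappa(\xi)=\mathbb E\,e(\xi\cdot X)$ is defined on $\mathbb T'=\mathbb R^d/(\mathbb Z^k\times2\mathbb Z^k)$, which covers $\mathbb T$ with $2^k$ sheets.

For $\xi=(\xi',\xi'')\in\mathbb T'$, let $\|\xi\|_*$ be the Euclidean distance from $\zeta=(\xi'-\Gamma^\top\xi''/2,\ \xi''/2)$ to $\mathbb Z^d$. This function is symmetric and subadditive. It has three further properties.

- **(P1)** An integer vector which is nonzero in $\mathbb T'$ has $\|\xi\|_*\ge\sqrt r/2$, by Lemma 4.1.
- **(P2)** $\|\xi\|_*<1$ on $[-2a,2a]^d$, since there $\|\zeta\|=O(k^{3/2}a)$.
- **(P3)** $|\kappa(\xi)|=\prod_j\big(1-\frac{1-\cos2\pi\zeta_j}{40g}\big)\le\exp(-\|\xi\|_*^2/(5g))$.

Put $\rho=\sqrt r/(6K)$, which is at least 1, and $U=\{\xi\in\mathbb T':\|\xi\|_*<\rho\}$. Since $gK^2\le\sqrt k$, (P3) gives $|\kappa|\le\exp(-\sqrt k/1800)$ outside $U$. For real summable $\Phi$ define the real number

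$$\mathcal L(\Phi)=\int_U\hat\Phi(\xi)\kappa(\xi)\,d\xi.$$

It satisfies $|\mathcal L(\Phi)|\le2^k\|\Phi\|_1$.

We also need a window. With $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, let

$$W(L)=\prod_jW_1(L_j),\qquad W_1(u)=\operatorname{sinc}(au)\operatorname{sinc}(au/d)^2.$$

Then $|W|\le1$, and the spectrum of $W$ lies in the centered cube of side $a+2a/d$. From $\sum_{u\in\mathbb Z}\operatorname{sinc}(au)^2=1/a$ we get $\sum_uW_1(u)^2\le1/a$ and $\sum_uu^4W_1(u)^2\le(d/a)^4/a$. Hence

$$\sum_{L\in\mathbb Z^d}(1+\|L\|_1)f(L)W(L)^2\le k^{O(1)}a^{-d}.\tag{5}$$

**Lemma 4.2** *(a) $\mathcal L(fW^2)\le-1$.*

*(b) Let $P$ be a square-summable, complex vector-valued function on $\mathbb Z^d$. Suppose $\hat P$ is supported on a union $\Omega$ of at most $K$ cubes of side at most $2a$. Then*

$$\mathcal L\big(\|P(\cdot)\|^2\big)\ge-\exp(-\sqrt k/1800)\operatorname{vol}(\Omega)\sum_L\|P(L)\|^2.$$

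**Proof** (a) On $\mathbb R^d$, the function $fW^2$ is a linear combination of products of factors $u^jW_1(u)^2$ with $j\le2$. Each factor decays as $u^{-4}$ or faster and has spectrum in $[-2a,2a]$. By Poisson summation, the transform of $fW^2$ on $\mathbb Z^d$ is the periodization of its transform on $\mathbb R^d$.

By (P1) and (P2), $U$ contains the cube $[-2a,2a]^d$ and misses its other integer translates in $\mathbb T'$. Fourier inversion therefore gives $\mathcal L(fW^2)=\mathbb E[f(X)W(X)^2]$. Since $\|X\|_\infty\le k$, we have $W(X)^2=1-O(k^{-3})$. Also $|f(X)|\le3k$. The expectation is thus $-k/(20g)+O(k^{-2})\le-1$.

(b) We first lift $\Omega$ to $\mathbb T'$ consistently. Let $c_j\in\mathbb T$ be the centers of the cubes. Join $j$ and $j'$ if some lift of $c_j-c_{j'}$ has $\|\cdot\|_*<3\rho$. Along a spanning forest of this graph, choose lifts $\tilde c_j$ with $\|\tilde c_j-\tilde c_{j'}\|_*<3\rho$ on every forest edge. Write each $\alpha\in\Omega$ as $c_j+\omega$ with $\omega\in[-a,a]^d$, using the first possible $j$. Put $\tilde\alpha=\tilde c_j+\omega$.

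Suppose $\xi\in U$ is a lift of $\alpha-\alpha'$, where $\alpha=c_j+\omega$ and $\alpha'=c_{j'}+\omega'$. By (P2), $\|\xi-\omega+\omega'\|_*<3\rho$, so $j$ and $j'$ lie in one component. The integer vector $\tilde\alpha-\tilde\alpha'-\xi$ then has $\|\cdot\|_*<3K\rho=\sqrt r/2$. By (P1), $\xi=\tilde\alpha-\tilde\alpha'$. Consequently

$$\mathcal L\big(\|P(\cdot)\|^2\big)=\iint_{\Omega\times\Omega}\langle\hat P(\alpha),\hat P(\alpha')\rangle\,\kappa(\tilde\alpha-\tilde\alpha')\,\mathbf 1[\tilde\alpha-\tilde\alpha'\in U]\,d\alpha\,d\alpha'.$$

Without the indicator, the integral equals $\mathbb E\|\int_\Omega\hat P(\alpha)e(\tilde\alpha\cdot X)\,d\alpha\|^2\ge0$. Removing the indicator changes it by at most $\exp(-\sqrt k/1800)(\int_\Omega\|\hat P\|)^2$. Cauchy–Schwarz and Parseval complete the proof. ∎

### 4.2. The degree bound

Set

$$M=k^4sT,\qquad\eta=M^{-3d},\qquad q=M^2/\eta^2,\qquad\varepsilon=M^{-4d^2}.$$

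Let $\Sigma=\{-q,\dots,q\}^d$, with law $\nu(\sigma)\propto\prod_j\binom{2q}{q+\sigma_j}^2$. The shares $z_1,\dots,z_s$ are independent with law $\nu$. The weight $N$ in the next theorem is needed only for bottleneck bounds. For a single relaxation it is identically 1.

**Theorem 4.3** *Let $N:\Sigma^s\to[1,T]$ satisfy $\|N^{\rm top}\|_2\le\varepsilon$. Every vector-valued $v$ of degree at most $s-h$ satisfies*

$$\mathbb E\,\Big|\,\|v(z)\|^2-N(z)f(z_1+\dots+z_s)\Big|>\varepsilon.$$

**Proof** See the supplement. Summing $\|v\|^2$ over all shares with a given total produces, up to a tiny error, a mixture of squares whose spectra lie in $K$ small cubes. The two parts of Lemma 4.2 then contradict each other.

## 5. Lower-bounds on Quadratic Assignment

We now combine the two components. The result holds for every set of allowed labelings and depends only on its cardinality.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $n,m\ge2$, $\mathcal A\subseteq[m]^n$ and $g\ge1$. Suppose a bottleneck bound built from $T$ relaxations of size at most $R$ satisfies $E_B(\theta)\ge E_{\mathcal A}(\theta)/g$ for all least-squares energies. Then, with $\ell=g\log(nmT)$,*

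$$R\ \ge\ |\mathcal A|\;\ell^{-Cn}\,2^{-\ell^C}.$$

**Proof** Apply Section 4 with $s=n$ and $h=\lceil n/\lceil\log m\rceil\rceil$. Then $K\le\lceil\log m\rceil$. Let $f_{\max}$ be the maximum of $f(z_1+\dots+z_n)$ over $\Sigma^n$. The quantities $d$, $\log|\Sigma|$, $\log(1/\varepsilon)$ and $\log f_{\max}$ are all at most $\ell^{O(1)}$. Taking every $(\Sigma_i,\nu_i)$ in Theorem 3.2 to be $(\Sigma,\nu)$ gives $\Lambda\ge m/\ell^{O(1)}$. If $\Lambda<1$ or $|\mathcal A|<3T^2/\varepsilon^2$, the claimed bound is at most 1 for large $C$. We assume that neither holds.

*The instances.* For $y\in\Sigma^{n\times m}$ define

$$E(x,\theta_y)=F\Big(\sum_iy_{i,x_i}\Big).$$

This is a least-squares energy with minimum at least $r$, so $E_B(\theta_y)\ge r/g$. Let $I_j(y)$ indicate that $H_j(\theta_y)\ge r/g$. For all $x\in\mathcal A$ and all $y$, the sum $\sum_{j:x\in\mathcal A_j}I_j(y)$ then lies in $[1,T]$. Define

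$$S(x,y)=f\Big(\sum_iy_{i,x_i}\Big)\sum_{j:\,x\in\mathcal A_j}I_j(y).$$

By Lemma 2.1, $S$ has a block diagonal psd factorization of order at most $T(R+1)$. Its $j$th blocks are set to zero when $x\notin\mathcal A_j$ and when $I_j(y)=0$, respectively. We have

$$\mathbb E[S(x,Y)\mid Y_x=z]=N_x(z)f\Big(\sum_iz_i\Big),\qquad N_x(z)=\sum_{j:\,x\in\mathcal A_j}\mathbb E[I_j\mid Y_x=z]\in[1,T].$$

*Choosing a labeling.* The top component of $\mathbb E[I_j\mid Y_x]$ is the component of $I_j$ indexed by $\{(i,x_i):i\le n\}$. These components are orthogonal for distinct $x$, and $\|I_j\|_2\le1$. Hence $\sum_x\|N_x^{\rm top}\|_2^2\le T^2$. By Markov's inequality and Theorem 3.2, some $x\in\mathcal A$ satisfies both $\|N_x^{\rm top}\|_2^2\le3T^2/|\mathcal A|\le\varepsilon^2$ and

$$\sum_J\Lambda^{|J|}\|v_{x,J}\|_2^2\le\frac{3\cdot2^{n+1}m^n\,T^2(R+1)f_{\max}}{|\mathcal A|}.$$

*Truncating.* Let $v$ be the sum of the $v_{x,J}$ with $|J|\le n-h$, and let $v'$ be the sum of the others. The choice of $h$ gives $\Lambda^{h-1}\le m^{h-1}\le2^n$. By Cauchy–Schwarz,

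$$\|v'\|_2^2\le2^n\Lambda^{-(n-h+1)}\sum_J\Lambda^{|J|}\|v_{x,J}\|_2^2\le\ell^{O(n)}\,2^{\ell^{O(1)}}\frac R{|\mathcal A|}.$$

On the other hand, $\|v+v'\|^2=N_xf$ pointwise by (1). Theorem 4.3 gives

$$\varepsilon<\mathbb E\,\big|\|v\|^2-\|v+v'\|^2\big|\le\|v'\|_2\big(2\sqrt{Tf_{\max}}+\|v'\|_2\big).$$

Thus $\|v'\|_2^2\ge2^{-\ell^{O(1)}}$. Comparing the two estimates proves the theorem. ∎

**Corollary 5.2** *The linear and semidefinite extension complexities of the quadratic assignment polytope both lie between $n!/(\log n)^{O(n)}$ and $n!$. Relaxations whose bottleneck assignment rounding is within a factor $n^{o(1)}$ of the optimum on least-squares energies need size $(n!)^{1-o(1)}$.*

**Proof** Take $m=n$ and $|\mathcal A|=n!$. Use $g=T=1$ for the first lower-bound, and $g=n^{o(1)}$, $T=n^2$ for the second. The simplex gives the upper bound. ∎

For $g=1$ and $T\le n^2$, the hard instances are convex quadratics of polylogarithmic rank, with integer data of polylogarithmic bit length. Theorem 5.1 applies equally to matchings restricted by candidate lists or by a fixed geometric constraint. It also covers directed tours and arborescences, written as successor or parent maps.

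## 6. Sparse Interaction Graphs

In a part-based model the interaction graph $G$ is small and fixed, while the number $m$ of image locations is large. An *energy on $G$* has $\theta_{ij}=0$ whenever $ij$ is not an edge.

We use the duality theorem of Seymour and Thomas [22]. If $G$ has treewidth $\tau$, there are connected vertex sets $V_1,\dots,V_s$ such that any two of them intersect or are joined by an edge, and every set of at most $\tau$ vertices is disjoint from one of them.

**Theorem 6.1** *Fix a graph $G$ of treewidth $\tau$ and let $m\to\infty$. Let $\mathcal A$ be the set of all labelings or the set of one-to-one labelings. Every relaxation that is exact for energies on $G$ has size $\Omega((m/\log m)^{\tau+1})$. There are exact linear relaxations of size $O(m^{\tau+1})$ in the first case and $O(m^{\tau+1}\log m)$ in the second. The constants depend on $G$.*

**Proof** Take $V_1,\dots,V_s$ as above and apply Section 4 with $h=g=T=1$. Each vertex of $V_j$ receives its own copy of the share $z_j$. Thus $(\Sigma_i,\nu_i)$ is a product of copies of $(\Sigma,\nu)$, one for each $j$ with $i\in V_j$.

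Expand $F(z_1+\dots+z_s)$ into terms which each involve at most two shares. Each term can be evaluated from copies held at one vertex or at the two ends of one edge. On every edge inside $V_j$, add a penalty when the two copies of $z_j$ differ. For a large enough penalty, the resulting function $F^*$ is at least $r$ everywhere. Indeed, each $V_j$ is connected, so if no penalty is paid then all copies agree and $F^*=F(\sum_jz_j)$. None of these objects depends on $m$.

The function $E(x,\theta_y)=F^*(y_x)$ is an energy on $G$. By Lemma 2.1, an exact relaxation of size $R$ gives a factorization of $S(x,y)=F^*(y_x)-r$ of order at most $R+1$. For large $m$ we have $|\mathcal A|\ge m^n/2$ and $\Lambda=\Theta(m/\log m)$. Theorem 3.2 therefore gives $F^*-r=\|v+v'\|^2$, where $v$ has degree at most $\tau$ and

$$\|v'\|_2^2=O(R/\Lambda^{\tau+1}).$$

The underlying probability space is fixed and has full support. So if $R/\Lambda^{\tau+1}$ is below a suitable constant, then $\|v\|^2$ is within $\varepsilon$ of $F^*-r$ at every point.

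Now restrict to points where all copies agree. Each term of $v$ depends on at most $\tau$ vertices and hence ignores some share. The restriction has degree at most $s-1$ in the shares. This contradicts Theorem 4.3 with $N=1$.

For all labelings, the junction tree linear program is exact and has $O(m^{\tau+1})$ variables [24]. For one-to-one labelings we use color-coding [3]. A random map $\chi:[m]\to[n]$ satisfies $\chi(x_i)=i$ for all $i$ with probability $n^{-n}$. Hence some $O(\log m)$ maps serve every one-to-one $x$. Each map defines a product set of one-to-one labelings, which has its own junction tree program. The convex hull of their union has a formulation whose size is proportional to the sum of their sizes [5]. ∎

## 7. Conclusion

For quadratic assignment, no linear or semidefinite relaxation improves on the exponent of complete enumeration. Bottleneck rounding and approximation within $n^{o(1)}$ do not change this. For each fixed graph, no exact relaxation improves on the exponent of the junction tree. In particular, a single cycle raises the necessary size from $m^2$ to nearly $m^3$.

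These are worst-case results for general pairwise tables and for constraints chosen before the costs are seen. They do not address factored costs $A_{ij}B_{kl}$ or unrestricted generation of cuts from the instance. It also remains open whether the factor $(\log n)^{O(n)}$ can be removed.

# SUPPLEMENT

## 1. Proof of Lemma 3.1

Put $p=1+\gamma$ and $\operatorname{Ent}(B)=\mathbb E\operatorname{tr}B^p-\operatorname{tr}(\mathbb EB)^p$. We use two published facts.

**Fact A** (Chen and Tropp [9]) *Let $1\le p\le2$ and let $B$ be a psd matrix function of finitely many independent, finitely valued variables. Then*

$$\operatorname{Ent}(B)\le\sum_i\mathbb E\big[\operatorname{tr}B^p-\operatorname{tr}(\mathbb E_iB)^p\big],$$

*where $\mathbb E_i$ averages over the $i$th variable.*

**Fact B** (Birman, Koplienko and Solomyak, and Ando; see [7, Section X.1]) *For psd $D,D'$, any $0<\beta\le1$ and any unitarily invariant norm, $\|D^\beta-D'^\beta\|\le\|\,|D-D'|^\beta\|$.*

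**Proof of Lemma 3.1** For two independent variables, Fact A rearranges to

$$\operatorname{Ent}(\mathbb E_1B)+\operatorname{Ent}(\mathbb E_2B)\le\operatorname{Ent}(B).$$

Apply this to $Y_m$ and $(Y_1,\dots,Y_{m-1})$ and use induction. We obtain

$$\sum_a\operatorname{Ent}(B_a)\le\operatorname{Ent}(B).\tag{6}$$

For scalars $u,u'\ge0$, the weighted AM–GM inequality gives $(1-\gamma)u^p+2\gamma(uu')^{p/2}\ge p\,u\,u'^{\gamma}$. Apply it to each pair of eigenvalues of $B_a(\sigma)$ and $\bar B$, weighted by the squared inner product of their eigenvectors. Summing gives

$$(1-\gamma)\operatorname{tr}B_a^p+2\gamma\operatorname{tr}\big(B_a^{p/2}\bar B^{p/2}\big)\ge p\operatorname{tr}(B_a\bar B^\gamma).$$

Average over $\sigma$ and rearrange. Then apply Fact B with $\beta=1/p$ in the Schatten $2p$-norm:

$$\operatorname{Ent}(B_a)\ge\gamma\,\mathbb E_\sigma\big\|B_a^{p/2}-\bar B^{p/2}\big\|_F^2\ge\gamma\,\mathbb E_\sigma\operatorname{tr}|\Delta_a|^{2p}.\tag{7}$$

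Convexity of $D\mapsto\operatorname{tr}D^p$ on psd matrices gives

$$\operatorname{tr}(\bar B+\Lambda\mathbb E_\sigma\Delta_a^2)^p\le2^\gamma\big(\operatorname{tr}\bar B^p+\Lambda^p\,\mathbb E_\sigma\operatorname{tr}|\Delta_a|^{2p}\big).$$

By (6) and (7), the average of the right side over $a$ is at most

$$2^\gamma\Big(\operatorname{tr}\bar B^p+\frac{\Lambda^p}{\gamma m}\operatorname{Ent}(B)\Big)\le2^\gamma\,\mathbb E\operatorname{tr}B^p.\qquad∎$$

## 2. Proof of Theorem 4.3

Call $\alpha\in\mathbb T$ *small* if it lies in $[-\eta,\eta]^d$. We first record three properties of $\nu$.

*Spectral concentration.* The Fourier transform of $\sqrt\nu$ is a positive multiple of $\prod_j\cos(\pi\alpha_j)^{2q}$. We have $\int_0^1\cos(\pi u)^{4q}du\ge1/(4q+1)$, and $\cos\pi u\le\exp(-\pi^2u^2/2)$ for $|u|\le1/2$. The squared mass of this transform outside the small frequencies is therefore at most

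$$\delta=5dq\exp(-q\eta^2)=5dq\exp(-M^2).$$

Since $M\ge k^4s$, for any fixed $c$ we have $2^s\delta\le M^{-cd^2}$ once $C_0$ is large enough.

*Decay.* The transform $\hat\nu$ is the convolution of the transform of $\sqrt\nu$ with itself. If $\xi\notin[-2\eta,2\eta]^d$, then $\alpha$ and $\xi-\alpha$ are never both small. Cauchy–Schwarz gives $|\hat\nu(\xi)|\le2\sqrt\delta$.

*Mass at zero.* Since $\hat\nu\ge0$, the most likely value of $\sum_iz_i$ is zero. The coordinates of a share are independent centered hypergeometric variables of variance $q^2/(4q-1)\le q/3$. Chebyshev's inequality in each coordinate gives

$$\Pr\Big[\sum_iz_i=0\Big]\ge(5\sqrt{sq})^{-d}=\Big(\frac\eta{5M\sqrt s}\Big)^d\ge M^d\varepsilon.\tag{8}$$

Define $w(L)=\mathbb E\big[N(z)\mathbf 1[\sum_iz_i=L]\big]$. Since $N\ge1$, the lower-bounds in (8) also hold for $w(0)$.

**Lemma C** *$|w(L)-w(0)|\le w(0)M^{-d}(\|L\|_1+4)$ for all $L\in\mathbb Z^d$.*

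**Proof** We have $\hat w(\xi)=\mathbb E[N(z)\,e(-\xi\cdot\sum_iz_i)]$ and

$$w(L)-w(0)=\int_{\mathbb T}\hat w(\xi)\big(e(\xi\cdot L)-1\big)\,d\xi.$$

The cube $[-2\eta,2\eta]^d$ contributes at most $T(4\eta)^d\cdot4\pi\eta\|L\|_1$. By (8) this is at most

$$w(0)\cdot4\pi T(20M\sqrt s)^d\eta\,\|L\|_1\le w(0)M^{-d}\|L\|_1.$$

For $\xi$ outside the cube, the part of $e(-\xi\cdot\sum_iz_i)$ orthogonal to its top component has squared norm $1-(1-|\hat\nu(\xi)|^2)^s\le4s\delta$. Hence $|\hat w(\xi)|\le\|N^{\rm top}\|_2+2T\sqrt{s\delta}\le2\varepsilon$. These frequencies contribute at most $4\varepsilon\le4w(0)M^{-d}$. ∎

**Proof of Theorem 4.3** Suppose that $v$ has degree at most $s-h$ and that the expectation in the theorem is at most $\varepsilon$. Put $P(z)=v(z)\prod_i\sqrt{\nu(z_i)}$, extended by zero to $(\mathbb Z^d)^s$. Then $\sum_z\|P(z)\|^2=\|v\|_2^2\le M^{O(d)}$.

*Almost all the spectrum has $h$ small frequencies.* Call $(\alpha_1,\dots,\alpha_s)\in\mathbb T^s$ *bad* if fewer than $h$ of its entries are small. The part of $P$ coming from a component $v^{=J}$ has the tensor factor $\sqrt\nu$ in each of the at least $h$ positions outside $J$. Its squared Fourier mass on bad tuples is therefore at most $s\delta\|v^{=J}\|_2^2$. The triangle inequality and Cauchy–Schwarz give

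$$\int_{\rm bad}\|\hat P\|^2\le2^ss\delta\,\|v\|_2^2.\tag{9}$$

*Slicing by the total.* For $\beta\in\mathbb T^s$ define

$$P_\beta(L)=\sum_{z:\ \sum_iz_i=L}P(z)\,e\Big(-\sum_i\beta_i\cdot z_i\Big).$$

Then $\hat P_\beta(\alpha)=\hat P(\beta_1+\alpha,\dots,\beta_s+\alpha)$. By Parseval,

$$\int\|P_\beta(L)\|^2d\beta=\mathbb E\Big[\|v(z)\|^2\,\mathbf 1\big[\textstyle\sum_iz_i=L\big]\Big].\tag{10}$$

By our assumption, this function of $L$ is within $\varepsilon$ of $fw$ in $\ell^1$.

Let $\Omega_\beta$ be the set of $\alpha$ for which at least $h$ of the points $\beta_i+\alpha$ are small. Two elements of $\Omega_\beta$ at $\ell^\infty$ distance greater than $2\eta$ use disjoint sets of indices $i$. A maximal family of such elements has at most $K$ members. Thus $\Omega_\beta$ is covered by at most $K$ cubes of side $4\eta$.

Let $P'_\beta$ be obtained from $P_\beta$ by deleting its spectrum outside $\Omega_\beta$. The integral over $\beta$ of $\sum_L\|P_\beta(L)-P'_\beta(L)\|^2$ equals the left side of (9). Replacing $P_\beta$ by $P'_\beta$ therefore changes (10) in $\ell^1$ by at most $2\sqrt{2^ss\delta}\,\|v\|_2^2\le\varepsilon$.

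*Applying the test.* Put

$$\Psi(L)=\int\|W(L)P'_\beta(L)\|^2\,d\beta.$$

Since $|W|\le1$, we have $\|\Psi-fwW^2\|_1\le2\varepsilon$. Lemma C, (5) and (8) now give

$$\|\Psi-w(0)fW^2\|_1\le2\varepsilon+w(0)\,k^{O(1)}(aM)^{-d}\le w(0)\,k^{O(1)-d}.\tag{11}$$

Recall that $|\mathcal L(\Phi)|\le2^k\|\Phi\|_1$ and $d=2k$. For large $C_0$, (11) and Lemma 4.2(a) imply

$$\mathcal L(\Psi)\le-w(0)/2.$$

On the other hand, the spectrum of $WP'_\beta$ lies in at most $K$ cubes of side $a+2a/d+4\eta\le a(1+3/d)$. Their total volume is at most $e^3Ka^d$. By (5) and (11), $\|\Psi\|_1\le w(0)k^{O(1)}a^{-d}$. Integrating Lemma 4.2(b) over $\beta$ gives

$$\mathcal L(\Psi)\ge-\exp(-\sqrt k/1800)\,e^3Ka^d\,\|\Psi\|_1\ge-w(0)\,k^{O(1)}\exp(-\sqrt k/1800).$$

For large $C_0$ the right side exceeds $-w(0)/2$, which is a contradiction. ∎
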